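# The Approximation Threshold of MAX-2-SAT with Cardinality Constraint at Every Density, under Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider MAX-2-SAT with the extra constraint that exactly a fraction $q$ of the variables is set to one. For every fixed rational $0<q<1$, we give an explicit number $\alpha(q)$ and a randomized polynomial-time algorithm with ratio $\alpha(q)-\varepsilon$. Assuming the Unique Games Conjecture, we show that the ratio $\alpha(q)+\varepsilon$ is NP-hard to achieve. Matching bounds were known only for $q=1/2$ and, numerically, for $\min\{q,1-q\}\le 0.365$. The algorithm shrinks the probabilities of a semidefinite solution towards $q$ before rounding them. A differential inequality for the bivariate normal distribution identifies its worst clauses without computer assistance. Under the same assumption, the constraint lowers the best achievable ratio for MAX-2-SAT at every density except $q=1/2$, and for weighted MAX-3-SAT at every density.

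## 1 Introduction and Preliminaries

An instance of MAX-$k$-SAT is a set of $m$ clauses of length at most $k$ over variables $x_1,\dots,x_n$, and the task is to satisfy as many of them as possible. In MAX-$k$-SATCC, only assignments with $x_1+\dots+x_n=T$ are allowed. For rational $q\in(0,1)$, we write MAX-$k$-SATCC$(q)$ for the instances with $T=qn$, and we call $q$ the *density*. In the *weighted* versions, clauses carry nonnegative weights. An algorithm has ratio $\alpha$ if it outputs an allowed assignment of expected value at least $\alpha\cdot OPT$.

All hardness results below assume Khot's Unique Games Conjecture (UGC) [K]. A proof of the conjecture has recently been released [O]. We nevertheless state it as a hypothesis.

Without the constraint, MAX-2-SAT is understood. The algorithm of Lewin, Livnat and Zwick [LLZ] has ratio $\alpha_{LLZ}\approx0.9401$. Austrin [A] showed that this is optimal, provided that the worst clauses for the algorithm have a certain simple form. Brakensiek, Huang and Zwick [BHZ] verified this "simplicity conjecture" by computer.

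For MAX-2-SATCC, the ratio $1-1/e$ of Sviridenko [S] was improved to $0.6603$ by Bläser and Manthey [BM] and to an asymptotic $3/4$ by Hofmeister [H], who asked what semidefinite programming can achieve. Raghavendra and Tan [RT] obtained a ratio of about $0.929$. For $q=1/2$, Austrin, Benabbas and Georgiou [ABG] reached $\alpha_{LLZ}$, so at this density the constraint is free. On the negative side, Austrin and Stanković [AS] proved a hardness bound for each density. It agrees numerically with $0.929$ when $\min\{q,1-q\}\le0.365$. For the remaining densities other than $1/2$, they left a gap.

We close this gap. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For standard normal variables $G_1,G_2$ with correlation $r$, let
$$\Gamma_r(U_1,U_2):=\mathrm{Prob}\big(G_1\le\Phi^{-1}(U_1),\ G_2\le\Phi^{-1}(U_2)\big),\qquad \Gamma_r(U):=\Gamma_r(U,U).$$

**Definition 1.** *Let $a(u):=\min\{u,1-u\}/\max\{u,1-u\}$. For $0<q\le1/2$, define*
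$$R_{q,s}(u):=\frac{1-\Gamma_{-a(u)}\big((1-s)u+s(1-q)\big)}{\min\{1,\,2-2u\}},\qquad \alpha(q):=\sup_{0\le s\le1}\ \inf_{0\le u<1}R_{q,s}(u).$$
*For $q>1/2$, let $\alpha(q):=\alpha(1-q)$.*

We show that MAX-2-SATCC$(q)$ can be approximated within $\alpha(q)-\varepsilon$ (Theorem 1) and that, under the UGC, $\alpha(q)+\varepsilon$ is NP-hard (Theorem 2). For $q\le1/2$, the hard instances contain only positive clauses of length two. Hence the same threshold holds for covering as many edges of a graph as possible with $qn$ vertices, a problem also studied in [Ma, AS].

For $q=1/2$, Definition 1 is Austrin's formula, so $\alpha(1/2)=\alpha_{LLZ}$ by [A, BHZ]. The following rounded values are for orientation only.

| $q$ | $\le0.365$ | $0.40$ | $0.42$ | $0.45$ | $0.50$ |
|---|---|---|---|---|---|
| $\alpha(q)$ | $0.929$ | $0.930$ | $0.932$ | $0.936$ | $0.940$ |
| best $s$ | $0$ | $0.04$ | $0.08$ | $0.08$ | $0.06$ |

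At $q=0.45$, for example, the bounds of [RT] and [AS] are about $0.929$ and $0.939$, so both sides have to be improved. We also show that $\alpha(q)<\alpha_{LLZ}$ for all $q\ne1/2$. Weighted MAX-3-SAT has the unconstrained threshold $7/8$ [KZ, Z, Hå]. Under the UGC, we prove that its constrained version is strictly harder at every density, including $1/2$ (Theorem 3).

Our approach is as follows. If the semidefinite program sets $x_i$ to one with probability $p_i$, we do so with probability $(1-s)p_i+sq$. This keeps the expected number of ones at $T$. The case $s=0$ is the rounding of [RT], and the case $q=1/2$ is the one of [A, ABG].

The main work is to find the worst clause. We move the log-odds of its two literals towards each other, keep their correlation fixed, and show that a violation of the desired ratio survives this motion. The two special cases give a proof of the simplicity conjecture by hand and turn the numerical agreement in [AS] into an identity. For the best $s$, if it is positive, there are worst clauses on both sides of the density $q$. Combining them yields the hard instances.

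## 2 Semidefinite Programming and Gaussian Probabilities

A *semidefinite solution* consists of numbers $p_i\in[0,1]$ and, for each pair $i\ne j$, a distribution of $(x_i,x_j)$ with means $p_i,p_j$. The resulting covariance matrix $(\mathrm{cov}_{ij})$ must be positive semidefinite, and $\sum_ip_i=T$. The *value* of the solution is the sum, over all clauses, of the probability that the clause is satisfied.

**Fact 1** ([RT], Theorem 4.6 and Fact 4.3). *For every $\delta>0$, one can find in time $n^{\mathrm{poly}(1/\delta)}$ a semidefinite solution of value at least $OPT-\delta m$ with $\sum_{i\ne j}|\mathrm{cov}_{ij}|\le\delta n^2$. The same holds for weighted instances of total weight $m$.*

We collect some standard properties of $\Gamma$. Let $\sigma(u):=\sqrt{u(1-u)}$. Symmetry and the Hermite expansion give
$$\Gamma_r(U_1,U_2)=U_1+U_2-1+\Gamma_r(1-U_1,1-U_2),\tag{1}$$
$$|\Gamma_r(U_1,U_2)-U_1U_2|\le|r|\,\sigma(U_1)\sigma(U_2).\tag{2}$$
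Now let $r=-a$ with $0\le a<1$. Throughout, we write
$$\kappa:=\sqrt{\tfrac{1-a}{1+a}},\qquad t_i:=\Phi^{-1}(U_i),\qquad t_\pm:=\tfrac{t_1\pm t_2}{2}.$$
The derivatives of $\Gamma=\Gamma_{-a}(U_1,U_2)$ with respect to $U_1$, $U_2$ and $a$ are
$$\partial_1\Gamma=\Phi(t_+/\kappa-\kappa t_-),\qquad \partial_2\Gamma=\Phi(t_+/\kappa+\kappa t_-),\tag{3}$$
$$\partial_a\Gamma=-\phi_a,\qquad \phi_a:=\frac{1}{2\pi\sqrt{1-a^2}}\exp\Big(-\frac{t_+^2}{1-a}-\frac{t_-^2}{1+a}\Big).\tag{4}$$
In particular, $\Gamma_{-a}'(U)=2\Phi(\Phi^{-1}(U)/\kappa)$, so $\Gamma_{-a}(U)$ is strictly increasing and convex.

The function $\Psi:=2\Phi-1$ is concave on $[0,\infty)$ and satisfies $x-x^3/6\le\sqrt{\pi/2}\,\Psi(x)\le x$ there. For $U\le1/2$, we have $\Gamma'_{-a}(U)=1-\Psi(|t|/\kappa)$, where $\Psi(|t|)=1-2U$. Therefore
$$1-v\le\Gamma_{-a}'(U)\le1-v+\tfrac{\pi}{12}v^3,\qquad v:=(1-2U)/\kappa.\tag{5}$$
If $p<1/2$ and $a=a(p)$, then $\kappa=\sqrt{1-2p}$. Integrating (5) from $p$ to $1/2$ and using $\Gamma_{-a}(1/2)=\arctan(\kappa)/\pi$, we get
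$$g(\kappa)-\frac{\pi\kappa^5}{96}\le\Gamma_{-a(p)}(p)\le g(\kappa),\qquad g(\kappa):=\frac{\arctan\kappa}{\pi}-\frac{\kappa^2}{2}+\frac{\kappa^3}{4}.\tag{6}$$
The function $g$ is concave on $[0,0.65]$. We have $g(0.39)<0.05715$, $0<g'(0.39)<0.001$ and $g'(0.4)<0$. Hence
$$g(\kappa)\le0.0572\quad\text{for }0\le\kappa\le0.65.\tag{7}$$

## 3 Randomized Rounding with Shrinking

By negating all variables if necessary, we assume from now on that $q\le1/2$. The algorithm has a parameter $s$, to be chosen in Lemma 6, and an accuracy $\eta>0$. Instances with $n<1/\eta^2$ are solved by enumeration.

**Phase 1: Solving and smoothing.** Apply Fact 1 with $\delta:=\eta^3q(1-q)$. In all local distributions, replace each variable, independently with probability $\eta$, by a fresh bit of mean $q$. (A similar perturbation is used in [ABG].)

This keeps $\sum_ip_i=T$ and costs at most $2\eta m$ in value. Covariances of distinct variables are multiplied by $(1-\eta)^2$. Each variance becomes at least $1-\eta$ times its old value plus $\eta q(1-q)$. So we still have a semidefinite solution, and its correlation coefficients satisfy $\sum_{i\ne j}|r_{ij}|\le\eta^2n^2$.

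**Phase 2: Shrinking and rounding.** Draw standard normal variables $G_1,\dots,G_n$ with correlations $r_{ij}$. Set $x_i:=1$ if $G_i\le\Phi^{-1}\big((1-s)p_i+sq\big)$, and $x_i:=0$ otherwise.

**Phase 3: Correcting.** Let $N$ be the number of ones. If $N>T$, switch a uniformly random set of $N-T$ ones to zero. If $N<T$, switch a uniformly random set of $T-N$ zeroes to one.

### Analyzing the Algorithm

Call $s$ *admissible* if $0\le s\le0.02+q/5$. In Lemmas 1–5, we fix an admissible $s$ and write
$$c:=1-s,\qquad d:=s(1-q),\qquad d':=sq,\qquad \ell(u):=d+cu,$$
$$\alpha:=\inf_uR_{q,s}(u),\qquad\beta:=1-\alpha.$$
Then $c\ge0.88$, $d'\le d\le0.0605$ and $d'\le0.06$.

Suppose that a literal is false with probability $u$ in the semidefinite solution. After phase 2, it is false with probability $\ell(u)$ if it is positive, and with probability $d'+cu\le\ell(u)$ if it is negative. Consider a clause whose literals are false with probabilities $u_1,u_2$ and have correlation $r$. In the semidefinite solution, it is false with probability
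$$z=u_1u_2+r\,\sigma(u_1)\sigma(u_2).$$
After phase 2, it is false with probability at most $\Gamma_r(\ell(u_1),\ell(u_2))$. Thus the ratio $\alpha$ holds for this clause if
$$\Gamma_r(\ell(u_1),\ell(u_2))\le\beta+\alpha z.\tag{8}$$

By the definition of $\alpha$, (8) holds for *simple* clauses. These have $u_1=u_2=u$ and $r=-a(u)$, so that $z=\max\{0,2u-1\}$. We will extend (8) to all clauses. First, we need to know that $\beta$ is not too small.

**Lemma 1.** *Let $D:=d'(1-d)$ and $D_0:=(\pi-3)/(4\pi)$. Then*
$$\beta\ge d\qquad\text{and}\qquad\beta\ge d-d'+0.021+0.7\max\{D,D_0\}.$$
*Moreover, $R_{q,s}$ attains its infimum, and all minimizers lie in $[0,0.99]$.*

*Proof.* Consider $u=0.42$, for which $\kappa=0.4$. We have $\ell(u)=0.42+y$ with $y=0.58d-0.42d'\in[0,0.04]$. By (6) and (5),
$$\beta\ge\Gamma_{-a(u)}(0.42+y)\ge0.0567+0.6y+2.5y^2\ge0.0557+0.7y.$$
That is,
$$\beta\ge0.0557+0.406d-0.294d'.\tag{9}$$
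This gives $\beta-d\ge0.0557-0.888\cdot0.0605>0$.

For the bound involving $D$, it suffices by (9) that
$$0.0347-0.594d+0.006d'+0.7dd'\ge0.$$
This is clear if $d\le0.058$. Otherwise, admissibility forces $q>1/3$ and hence $d'>d/2$. The left side is then at least $0.0347-0.591d+0.35d^2$, which is positive for $d\le0.0605$.

For the bound involving $D_0$, note that $0.021+0.7D_0<0.0289$. By (9), it suffices that $s(0.594-1.3q)\le0.0268$. This holds because $(0.02+q/5)(0.594-1.3q)<0.021$ for all $q$.

Finally, let $u=1-p>0.99$ and $P:=1-\ell(u)=cp+sq$. If $p\le q$, then $P\ge p$. Otherwise $q<0.01$ and $c\ge0.978$. So $P\ge0.978p$ in both cases, and (1) gives $R_{q,s}(u)\ge(2P-P^2)/(2p)>0.97$. Since $\alpha<0.95$ by (9), the last claim follows from continuity. $\square$

**Lemma 2.** *Inequality (8) holds if $r\ge0$. Also, $\ell(u)\le\beta+\alpha u$ for all $u\in[0,1]$, which covers clauses of length one.*

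*Proof.* The second claim is linear in $u$. It holds at $u=1$, and it holds at $u=0$ by Lemma 1.

For the first claim, we may assume $r<1$ by continuity. The number $\Gamma=\Gamma_r(U_1,U_2)$ is the Gaussian measure of a wedge in the plane. Its Gaussian perimeter is $J(U_1)\partial_1\Gamma+J(U_2)\partial_2\Gamma$, where $J:=\phi\circ\Phi^{-1}$. By the Gaussian isoperimetric inequality, this is at least $J(\Gamma)$. Since $J$ is concave, $J(0)=0$ and $\Gamma\le U_i$, we have $J(U_i)\le U_iJ(\Gamma)/\Gamma$. Hence $U_1\partial_1\Gamma+U_2\partial_2\Gamma\ge\Gamma$. This means that $\Gamma_r(\lambda U_1,\lambda U_2)/\lambda$ is nondecreasing in $\lambda$.

Thus the inequality
$$\Gamma_r(f(u_1),f(u_2))\le f(\Gamma_r(u_1,u_2))$$
holds for $f(u)=\lambda u$ with $0<\lambda\le1$. By (1), it also holds for $f(u)=1-\lambda(1-u)$. The map $\ell$ is a composition of two such maps. Since $\Gamma_r(u_1,u_2)\le z$ by (2), the left side of (8) is at most $\ell(z)\le\beta+\alpha z$. $\square$

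For negative correlations, we use the polynomial
$$V(U):=(U-d)(1-d'-U)=U(1-U)-D-(d-d')(1-U).\tag{10}$$
It satisfies $V(\ell(u))=c^2\sigma(u)^2$.

**Lemma 3.** *Inequality (8) holds if $u_1=u_2=u$ and $r=-a$ with $0\le a\le a(u)$.*

*Proof.* Let $H(u,a):=\Gamma_{-a}(\ell(u))-\alpha\big(u^2-a\sigma(u)^2\big)$. On the boundary of the compact region in question, we have $a=0$ or $a=a(u)$, and there we know that $H\le\beta$. So it suffices to exclude a local maximum in the interior.

Suppose that there is one, and put $U:=\ell(u)$ and $t:=\Phi^{-1}(U)$. By (4), the condition $\partial_aH=0$ means $\phi_a=\alpha\sigma(u)^2$. The condition $\partial_a^2H\le0$ means $\partial_a\phi_a\ge0$, that is,
$$t^2\le\frac{a(1-a)}{1+a}\le3-2\sqrt2.$$
It follows that
$$V(U)\ge U(1-U)-d\ge\frac14-\frac{t^2}{2\pi}-0.0605>0.162>\frac1{2\pi}\ge\phi(t)^2.$$
On the other hand, (3) and $\phi_a=\phi(t)\phi(t/\kappa)/\sqrt{1-a^2}$ give
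$$\partial_u^2H=2(1+a)\Big(\frac{c^2\phi_a}{\phi(t)^2}-\alpha\Big)=2\alpha(1+a)\Big(\frac{V(U)}{\phi(t)^2}-1\Big)>0,$$
a contradiction. $\square$

The next lemma is the heart of the analysis.

**Lemma 4.** *Let $0\le a<1$, $0<U_2<U_1<1$ and $\Gamma=\Gamma_{-a}(U_1,U_2)$. Then*
$$V(U_1)\,\partial_1\Gamma-V(U_2)\,\partial_2\Gamma+(U_1-U_2)\,\Gamma\le\beta\,(U_1-U_2).$$

*Proof.* By (10), the left side equals $\Lambda+(d-d')\Theta$, where
$$\Lambda:=\big(\sigma(U_1)^2-D\big)\partial_1\Gamma-\big(\sigma(U_2)^2-D\big)\partial_2\Gamma+(U_1-U_2)\Gamma,$$
$$\Theta:=(1-U_2)\,\partial_2\Gamma-(1-U_1)\,\partial_1\Gamma.$$
In view of Lemma 1, it is enough to prove

a) $\Theta\le U_1-U_2$,

b) $\Lambda\le\big(0.021+0.7\max\{D,D_0\}\big)(U_1-U_2)$.

*Part a).* The claim is equivalent to
$$\frac{1-\partial_1\Gamma}{1-\partial_2\Gamma}\le\frac{1-U_2}{1-U_1}.$$
Let $h:=\phi/(1-\Phi)$. It is known that $h$ is convex, $0<h'<1$ and $h(y)>y$ [Sa]. So $h(y)-yh'(y)>0$ for all $y$. Consequently, $\kappa h(x/\kappa)$ increases with $\kappa$, and $\kappa h(x/\kappa)\le h(x)$ for $\kappa\le1$. Using first convexity (pair $v$ with $-v$) and then this bound, we get
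$$\int_{-t_-}^{t_-}\kappa\,h\Big(\frac{t_+}{\kappa}+\kappa v\Big)dv\le\int_{-t_-}^{t_-}\kappa\,h\Big(\frac{t_++v}{\kappa}\Big)dv\le\int_{-t_-}^{t_-}h(t_++v)\,dv.$$
By (3), the outer integrals are the logarithms of the two sides of the claim.

*Part b).* Since $\partial_2\Gamma\ge\partial_1\Gamma$, the expression $\Lambda$ is nondecreasing in $D$. We may therefore assume $D\ge D_0$. We also have $D\le0.06\cdot0.94$. Hence $\rho:=\pi/2-2\pi D$ lies in $[6/5,3/2]$.

Define $W(t):=\big(\Phi(t)(1-\Phi(t))-D\big)/\phi(t)$. The classical formula $\Phi(t)(1-\Phi(t))=\frac1\pi\int_0^1e^{-t^2(1+x^2)/2}\frac{dx}{1+x^2}$ gives
$$W(t)=\sqrt{\frac2\pi}\int_0^1\frac{e^{-t^2x^2/2}}{1+x^2}\,dx-\frac D{\phi(t)}.$$
So $W$ is even and decreases with $|t|$. We have $\partial_t(te^{-t^2x^2/2})=\partial_x(xe^{-t^2x^2/2})$, and integration by parts yields
$$\frac{(tW(t))'}{\phi(t)}=1+\int_0^1\frac{4x^2}{(1+x^2)^2}\,e^{t^2(1-x^2)/2}dx-2\pi D(1+t^2)e^{t^2}.$$
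Put $E:=e^{t^2}-1$. Then $e^{t^2(1-x^2)/2}\le1+E(1-x^2)/2$ and $(1+t^2)e^{t^2}\ge1+2E$. Furthermore,
$$\int_0^1\frac{4x^2\,dx}{(1+x^2)^2}=\frac\pi2-1,\qquad\int_0^1\frac{2x^2(1-x^2)\,dx}{(1+x^2)^2}=\pi-3.$$
Thus $(tW)'/\phi\le\rho+(\pi-3-4\pi D)E\le\rho$. With $W_i:=W(t_i)$, it follows that
$$t_1W_1-t_2W_2\le\rho\,(U_1-U_2).\tag{11}$$

Now regard $\Lambda=(W_1\partial_{t_1}-W_2\partial_{t_2}+U_1-U_2)\Gamma$ as a function of $a$. At $a=0$, we have $\Gamma=U_1U_2$ and $\Lambda=D(U_1-U_2)$. By (4),
$$\partial_a\Lambda=\phi_a\cdot\Big(\frac{(W_1-W_2)t_+}{1-a}+\frac{(W_1+W_2)t_-}{1+a}-(U_1-U_2)\Big).$$
Since $t_1^2-t_2^2=4t_+t_-$ and $t_->0$, the numerator $(W_1-W_2)t_+$ is nonpositive. Replacing its denominator by $1+a$ therefore gives an upper bound. The two numerators add up to $t_1W_1-t_2W_2$, so (11) yields
$$\partial_a\Lambda\le\phi_a\cdot\Big(\frac\rho{1+a}-1\Big)(U_1-U_2).$$
We integrate and use $\phi_a\le1/(2\pi\sqrt{1-a^2})$. This shows $\Lambda\le(D+I)(U_1-U_2)$, where
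$$I:=\int_0^1\max\Big\{\frac\rho{1+x}-1,0\Big\}\frac{dx}{2\pi\sqrt{1-x^2}}=\frac{\rho-\sqrt{\rho(2-\rho)}-\arcsin(\rho-1)}{2\pi}.$$
It remains to check that $I\le0.021-0.3D$. The integral is convex in $\rho$, so the endpoints suffice. At $\rho=3/2$, we have $I<0.01757$ and $D<0.01127$. At $\rho=6/5$, we have $I<0.0031$ and $D<0.0591$. $\square$

**Lemma 5.** *Inequality (8) holds for every joint distribution of two literals with $0<u_1,u_2<1$.*

*Proof.* By Lemma 2 and continuity, we may assume $r=-a$ with $0<a<1$. Let $u_1\ge u_2$ and write
$$\ln\frac{u_1}{1-u_1}=y_0+y,\qquad\ln\frac{u_2}{1-u_2}=y_0-y.$$
Put $\sigma_i:=\sigma(u_i)$. Both literals are false with probability $z=\sigma_1\sigma_2(e^{y_0}-a)$, and both are true with probability $\sigma_1\sigma_2(e^{-y_0}-a)$. Hence $a\le e^{-|y_0|}$.

We keep $y_0$ and $a$ fixed and let $y\ge0$ vary. With $U_i:=\ell(u_i)$, consider
$$K(y):=\frac{\Gamma_{-a}(U_1,U_2)-\beta-\alpha z}{\sigma_1\sigma_2}=\frac{\Gamma-\beta}{\sigma_1\sigma_2}-\alpha(e^{y_0}-a).$$
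At $y=0$, we have $u_1=u_2$ and $a(u_1)=e^{-|y_0|}\ge a$. So $K(0)\le0$ by Lemma 3. Furthermore, $u_1'=\sigma_1^2$, $u_2'=-\sigma_2^2$ and $(\ln\sigma_1\sigma_2)'=-(u_1-u_2)$. Therefore
$$K'(y)=\frac{V(U_1)\partial_1\Gamma-V(U_2)\partial_2\Gamma+(\Gamma-\beta)(U_1-U_2)}{c\,\sigma_1\sigma_2}.$$
This is nonpositive by Lemma 4, so $K(y)\le0$ for all $y\ge0$. $\square$

We still have to show that the best $s$ is admissible. The following lemma also provides the ingredients of the hard instances.

**Lemma 6.** *There is an admissible $s^*$ such that $R_{q,s^*}$ has a minimizer $u_-\le1-q$ and, if $s^*>0$, also a minimizer $u_+\ge1-q$. Its minimum value is $\alpha(q)$.*

*Proof.* We first show that for $s=0.02+q/5$, no $u>1-q$ is a minimizer. Assume that $u=1-p$ is one. Let $a=a(u)$, so that $\kappa^2=1-2p$ and $u=(1+\kappa^2)/2$. Write $\Gamma$ for $\Gamma_{-a}$. Since $p<q$,
$$s\ge0.12-\kappa^2/10\qquad\text{and}\qquad P:=1-\ell(u)=p+s(q-p)\in[p,1/2].$$
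By (1), the equation $R_{q,s}(u)=\alpha$ reads $2P-\Gamma(P)=2\alpha p$, or
$$(1-\kappa^2)\beta=\Gamma(P)-2(P-p).\tag{12}$$
The right side is at most $\Gamma(p)$. By (6) and (7),
$$\beta\le0.0572/(1-\kappa^2)\quad\text{if }\kappa\le0.65.\tag{13}$$

*Case 1: $\kappa\le0.39$.* We compare $u$ with its mirror image $p$. We have $a(p)=a$ and $\ell(p)=P+\Delta$, where $\Delta:=s(1-2q)\le s\kappa^2\le\kappa^2/2$. Convexity and (5) give
$$\Gamma(P+\Delta)-\Gamma(P)\ge\Gamma(p+\Delta)-\Gamma(p)\ge\Delta(1-\kappa)+\Delta^2/\kappa.$$
We combine this with (12) and $2(P-p)=s\kappa^2-\Delta$ to get
$$\Gamma(\ell(p))\ge\beta+\kappa^2(s-\beta)-\Delta\kappa+\Delta^2/\kappa\ge\beta+\kappa^2\big(s(1-\kappa+s\kappa)-\beta\big).$$
The last step holds because the middle expression decreases in $\Delta$ on $[0,\kappa^2/2]$. Here $s\ge0.1047$, so $s(1-\kappa+s\kappa)>0.068$, while $\beta<0.0675$ by (13). Hence $R_{q,s}(p)=1-\Gamma(\ell(p))<\alpha$, a contradiction.

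*Case 2: $\kappa>0.39$.* As a function of $p$, the expression $2P-\Gamma_{-a(p)}(P)-2\alpha p$ is nonnegative and vanishes at our point. So its derivative vanishes there. Put $A:=|\Phi^{-1}(P)|/\kappa$ and $w:=\Psi(A)$. We have $a'(p)=1/u^2$, $1-a=\kappa^2/u$ and $1+a=1/u$. By (3) and (4), the condition becomes
$$2=2\beta+c(1+w)+\frac{e^{-uA^2}}{2\pi\kappa u}\le2\beta+c(1+w)+\frac{e^{-\pi uw^2/2}}{2\pi\kappa u}.\tag{14}$$
By (5), $w\le(1-2P)/\kappa\le\kappa$. Define
$$M(\kappa):=\Big(0.88+\frac{\kappa^2}{10}\Big)(1+\kappa)+\frac{e^{-\pi\kappa^2(1+\kappa^2)/4}}{\pi\kappa(1+\kappa^2)}.$$
This function is convex on $(0,1]$. Indeed, write its second term as $e^{-L}$. Then $L'\ge1/\kappa+2\kappa+3\kappa^3$, and so $(L')^2\ge4+10\kappa^2\ge L''$. We will use the values
$$M(0.39)<1.862,\qquad M(0.65)<1.737,\qquad M(1)<1.994.$$

Suppose that $\kappa\le0.65$. On $[0,\kappa]$, the right side of (14) has derivative at least $c-1/2>0$ in $w$. With (13), we obtain $2\le M(\kappa)+0.1144/(1-\kappa^2)$. But this convex function is smaller than $2$ at $0.39$ and at $0.65$.

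Suppose that $\kappa>0.65$. By (3), $\partial_1\Gamma$ increases with its first argument, so $\Gamma(P)\le P(1-w)/2$. Then (12) gives $2\beta\le(1-w)/2$. After we insert this into (14), the right side still increases with $w$. Indeed, its derivative is at least
$$c-\frac12-\frac1{2\kappa\sqrt{\pi eu}}>0.38-0.32.$$
So $2\le M(\kappa)+(1-\kappa)/2$. But this convex function is smaller than $2$ at $0.65$ and at $1$. This finishes Case 2.

Now let $S_-$ and $S_+$ be the sets of admissible $s$ for which some minimizer satisfies $u\le1-q$ and $u\ge1-q$, respectively. By Lemma 1, both sets are closed and together they cover the admissible interval. We have shown that its right endpoint lies in $S_-$. If $0\in S_-$, take $s^*=0$. Otherwise both sets are nonempty, so they intersect, and we take $s^*\in S_-\cap S_+$.

Finally, $R_{q,s}(u_-)$ is nonincreasing in $s$, and $R_{q,s}(u_+)$ is nondecreasing in $s$. Hence no $s\in[0,1]$ gives a larger infimum than $s^*$. $\square$

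**Theorem 1.** *For every fixed rational $q\in(0,1)$ and every $\varepsilon>0$, there is a randomized polynomial-time algorithm for weighted MAX-2-SATCC$(q)$ with ratio $\alpha(q)-\varepsilon$.*

*Proof.* Let $m$ be the total weight, and run the algorithm with $s=s^*$. By Lemmas 2, 5 and 6, the expected value after phase 2 is at least $\alpha(q)\cdot OPT-3\eta m$.

We have $E[N]=(1-s)T+sqn=T$. By (2), the variance of $N$ is at most $(n+\eta^2n^2)/4$, so $E[|N-T|]\le\eta n$. Given the outcome of phase 2, each variable is switched in phase 3 with probability at most $|N-T|/(qn)$. The expected loss in phase 3 is thus at most $2\eta m/q$.

A random assignment with $T$ ones satisfies each literal with probability at least $q$, so $OPT\ge qm$. With $\eta:=\varepsilon q^2/10$, the total loss is at most $(\varepsilon/2)\cdot OPT$. The remaining $\varepsilon/2$ covers the use of finite precision. $\square$

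## 4 Matching Hardness

A *unique game* is a biregular bipartite graph with sides $X,Y$ and a permutation $\pi_e$ of $\{1,\dots,L\}$ on each edge. A labeling satisfies the edge $e=(x,y)$ if $\pi_e$ maps the label of $x$ to the label of $y$. The UGC says that for each $\gamma>0$, there is an $L$ for which the following two cases are NP-hard to distinguish. In the *yes-case*, some labeling satisfies a fraction $1-\gamma$ of the edges. In the *no-case*, no labeling satisfies more than a fraction $\gamma$.

Let $k\in\{2,3\}$, and let $\mu$ be a distribution on $\{0,1\}^k$ with rational probabilities. Assume that all bits have mean $p\in(0,1)$ and all pairs have correlation $r$. Let $\omega^1,\dots,\omega^k\in\{0,1\}^L$ be strings whose $L$ coordinates are drawn independently from $\mu$. Let $G_1,\dots,G_k$ be standard Gaussian vectors in $\mathbb R^L$ with pairwise correlation $r$ in each coordinate. The noise operator $\mathcal N_\xi$ resamples each bit, with probability $\xi$, from the distribution of mean $p$. Influences are taken with respect to this distribution.

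We use the invariance principle of [Mo], see also [IM], in the following form.

**Fact 2.** *For every $\mu$ and $\xi>0$, there is a $\tau>0$ such that the following holds for all $L$. Let $f:\{0,1\}^L\to[0,1]$, and let all influences of $\mathcal N_\xi f$ be at most $\tau$. Then there is an $F:\mathbb R^L\to[0,1]$ with*
$$|E[F]-E[f]|\le\xi\qquad\text{and}\qquad\Big|E\Big[\prod_jF(G_j)\Big]-E\Big[\prod_j\mathcal N_\xi f(\omega^j)\Big]\Big|\le\xi.$$

The next lemma is the standard long-code reduction of [KKMO], with biased bits as in [AKS, AS]. We include the proof because we need it for fractional assignments. For the moment, variables have rational *masses*, and the cardinality constraint refers to mass. The number $f(v)$ is the extent to which the variable $v$ is false.

**Lemma 7.** *Suppose that $E[\prod_jF(G_j)]\ge A+B\cdot E[F]$ for all $L$ and all $F:\mathbb R^L\to[0,1]$. Let $\eta>0$, and let $\gamma$ be small enough. From a unique game, one can construct in polynomial time variables of total mass one and a distribution on positive clauses $v_1\vee\dots\vee v_k$ with the following properties.*

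- *In the yes-case, some assignment with ones of mass exactly $p$ violates at most a fraction $\mu(0,\dots,0)+\eta$ of the clauses.*
- *In the no-case, every $[0,1]$-valued function $f$ on the variables satisfies $E[\prod_jf(v_j)]\ge A+B\cdot E[f]-\eta$.*

*Proof.* The variables are the pairs $(y,\omega)\in Y\times\{0,1\}^L$. The mass of $(y,\omega)$ is the $p$-biased probability of $\omega$ divided by $|Y|$. To draw a clause, choose $x\in X$ and $k$ independent edges $e_j=(x,y_j)$. Draw $\omega^1,\dots,\omega^k$ and resample each bit with a small rational probability $\xi$. Let $v_j:=(y_j,\pi_{e_j}\omega^j)$, where $\pi$ acts by moving coordinate $i$ to position $\pi(i)$.

In the yes-case, give $(y,\omega)$ the value of $\omega$ at the label of $y$. The ones have mass $p$, and a clause is violated with probability at most $\mu(0,\dots,0)+k\gamma+k\xi$.

In the no-case, let $f_y:=f(y,\cdot)$, and let $f_x(\omega)$ be the average of $f_y(\pi_e\omega)$ over the edges $e=(x,y)$. Then $E[\prod_jf(v_j)]$ is the average over $x$ of $E[\prod_j\mathcal N_\xi f_x(\omega^j)]$, and $E[f]$ is the average of $E[f_x]$.

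Call $x$ bad if $\mathcal N_\xi f_x$ has a coordinate $i$ of influence larger than $\tau$, and label such an $x$ by $i$. Influences are convex. So for at least a fraction $\tau/2$ of the edges at $x$, the coordinate $\pi_e(i)$ has influence at least $\tau/2$ in $\mathcal N_\xi f_y$. Each $\mathcal N_\xi f_y$ has at most $2/(\tau\xi)$ such coordinates, and we label $y$ by a random one. If a fraction $\xi$ of the $x$ were bad, this would satisfy an expected fraction of at least $\xi^2\tau^2/4$ of the edges, which is impossible for small $\gamma$.

Applying Fact 2 and the hypothesis to the other $x$ gives the claim with error $O(\xi)$. $\square$

We now use the two minimizers of Lemma 6. Mixing two simple clause types goes back to [A], where they are coupled by negations. Here they live on disjoint sets of variables and are coupled only by the cardinality constraint.

**Theorem 2.** *Assume the UGC. For every rational $q\in(0,1)$ and every $\varepsilon>0$, it is NP-hard to approximate unweighted MAX-2-SATCC$(q)$ within $\alpha(q)+\varepsilon$. For $q\le1/2$, this holds even if all clauses are positive and have length two.*

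*Proof.* Let $q\le1/2$ and $s=s^*$, and let $\eta>0$ be small. Assume first that $s>0$. By Lemmas 1 and 6 and continuity, there are rational numbers $0<u_-<1-q<u_+<0.995$, different from $1/2$, with $R_{q,s}(u_\pm)\le\alpha(q)+\eta$.

For $u=u_\pm$, let $\mu$ give probability $\min\{u,1-u\}$ to each of $(0,1)$ and $(1,0)$. Let it give probability $z_\pm:=\max\{0,2u-1\}$ to $(0,0)$ and the rest to $(1,1)$. The bits have mean $1-u$ and correlation $-a(u)$. Borell's inequality [B] states that $E[F(G_1)F(G_2)]\ge\Gamma_{-a(u)}(E[F])$ for all $F:\mathbb R^L\to[0,1]$. By convexity, this is at least
$$C_\pm+B_\pm\big(E[F]-\ell(u_\pm)\big),$$
where $C_\pm$ and $B_\pm>0$ are the value and the derivative of $\Gamma_{-a(u)}$ at $\ell(u)$.

Apply Lemma 7 twice to the same unique game and take the disjoint union. Give the two parts masses $\nu_\pm$ with $\nu_-+\nu_+=1$ and $\nu_-u_-+\nu_+u_+=1-q$. Give their clauses total weights $w_\pm:=\nu_\pm/B_\pm$.

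In the yes-case, an assignment with ones of mass $q$ has value at least $\sum_\pm w_\pm(1-z_\pm-\eta)$.

In the no-case, take any $f$ with mean $1-q$, and let $f_\pm$ be its means on the two parts. The violated weight is at least
$$\sum_\pm w_\pm(C_\pm-\eta)+\sum_\pm\nu_\pm\big(f_\pm-\ell(u_\pm)\big).$$
The second sum is zero, because $\ell$ is affine and $\ell(1-q)=1-q$. We have $1-C_\pm\le(\alpha(q)+\eta)(1-z_\pm)$ and $1-z_\pm\ge0.01$. So the values in the two cases have ratio at most $\alpha(q)+O(\eta)$.

If $s=0$, we choose $u_-<0.995$ in the same way and put $u_+:=1$. The second part then consists of variables without clauses. In the no-case, $\nu_-(f_--u_-)=\nu_+(1-f_+)\ge0$, and the same bound follows.

It remains to remove masses and weights, which we do in the manner of [CST]. Normalize the total weight to one. Split each variable into at least $1/\eta$ copies so that all $n_0$ copies have the same mass, and let each clause choose its copies independently. The no-case bound is preserved, since it holds for fractional $f$. Delete the clauses which use the same copy twice, losing weight at most $\eta$. Let $w_{ij}$ be the weight on the pair $i<j$.

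Choose a prime $Q\ge n_0^2/\eta^2$ of polynomial size. Replace each copy $i$ by variables $(i,x,y)$ with $x,y\in\mathbb F_Q$. Include the clause $(i,x,y)\vee(j,x',y')$ if
$$y+y'-xx'\in\{1,\dots,\lfloor Qw_{ij}\rfloor\}.$$
Each right-hand side defines a $Q$-regular point-line incidence graph with second singular value $\sqrt Q$. Let $f_i$ be the fraction of zeroes among the variables $(i,x,y)$. By the expander mixing lemma, the number of violated clauses is
$$Q^4\Big(\sum_{i<j}w_{ij}f_if_j\pm O(\eta)\Big).$$
The number of all clauses is $Q^4(1\pm O(\eta))$. Thus both cases carry over with error $O(\eta)$, and the density is still exactly $q$. $\square$

**Corollary 1.** *For $q\ne1/2$, we have $\alpha(q)<\alpha_{LLZ}$.*

*Proof.* Let $q<1/2$. If $s^*=0$, then (1) and (6) give
$$\alpha(q)\le R_{q,0}(0.58)\le1-0.0567/0.84<0.94<\alpha_{LLZ}.$$
If $s^*>0$, then $R_{1/2,s^*}(u)>R_{q,s^*}(u)$ for all $u\ne1/2$, and $R_{1/2,s^*}(1/2)=1$. By Lemma 1, $R_{1/2,s^*}$ attains its infimum. Hence $\alpha(1/2)>\alpha(q)$. $\square$

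For clauses of length three, not even $q=1/2$ is free.

**Theorem 3.** *Assume the UGC. There is an absolute constant $\delta>0$ such that for every rational $q\in(0,1)$, it is NP-hard to approximate weighted MAX-3-SATCC$(q)$ within $7/8-\delta$.*

*Proof.* We may assume $q\le1/2$. Fix a small rational $a\in(0,1/5)$ and let $p:=1/(2+2a)$. Let $\mu$ give probability $(3p-1)/2$ to $(1,1,1)$ and probability $(1-p)/2$ to each unit vector. The bits have mean $p$ and pairwise correlation $-a$, and $\mu(0,0,0)=0$.

Let $F:\mathbb R^L\to[0,1]$ have mean $U$, and let $Z(r):=E[\prod_jF(G_j)]$ for $-1/5\le r\le0$. We can write $G_j=H_j+G_j'/\sqrt2$, where the $H_j$ are jointly Gaussian and the $G_j'$ are fresh independent standard vectors. Put $\tilde F(x):=E[F(x+G'/\sqrt2)]$. By Bessel's inequality, the norm of $\nabla\tilde F$ and the Frobenius norm of $\nabla^2\tilde F$ are bounded by absolute constants. Gaussian integration by parts gives
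$$Z'(r)=3\,E\big[\langle\nabla\tilde F(H_1),\nabla\tilde F(H_2)\rangle\,\tilde F(H_3)\big].$$
A second differentiation produces only terms of the forms $\langle\nabla^2\tilde F,\nabla^2\tilde F\rangle\tilde F$ and $\nabla\tilde F^{\top}\nabla^2\tilde F\,\nabla\tilde F$. So $|Z''|=O(1)$, independently of $L$ and $F$.

Now $Z(0)=U^3$ and $Z'(0)=3U\,\|E[G_1F(G_1)]\|^2\le3U/(2\pi)$. With $y:=U-1/2$, we have $U^3\ge1/8+3y/4+y^2$. Therefore
$$Z(-a)\ge\frac18+\frac34\Big(U-\frac12\Big)-\frac{3a}{4\pi}-O(a^2).$$

Apply Lemma 7 with this bound. Add new variables of total mass $b:=1-2p=a/(1+a)$. Give each of them a positive unit clause whose weight is $3/4$ of its mass. Require the ones to have mass $p+b=(1+b)/2$, and add variables without clauses until the density is $q$. The total weight is $m=1+3b/4$.

In the yes-case, weight at least $m-\eta$ can be satisfied. In the no-case, every allowed assignment has zeroes of mass at least $(1+b)/2$ outside the padding. It thus violates weight at least
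$$\frac18+\frac{3b}8-\frac{3a}{4\pi}-O(a^2)-\eta\ \ge\ \frac m8+\Big(\frac9{32}-\frac3{4\pi}\Big)a-O(a^2)-\eta.$$
Since $9/32>3/(4\pi)$, the claim follows by choosing first $a$ and then $\eta$ small enough. Masses are removed by splitting variables as before. $\square$

## Conclusion and Outlook

Under the UGC, one affine correction of the semidefinite probabilities, followed by threshold rounding, is optimal for MAX-2-SATCC at every fixed density. The correction has to balance at most two kinds of clauses, and these two kinds form the hard instance.

Lemma 5 may be useful elsewhere. Along curves on which the sum of the log-odds and the correlation are constant, the probabilities that both literals are false or both are true are proportional to $\sigma_1\sigma_2$. Dividing by this product removes the semidefinite objective from the derivative. What remains is a statement about the normal distribution alone.

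We have not determined the threshold for positive clauses at densities $q>1/2$. There, the loss $\beta$ tends to zero as $q\to1$, while our proof of Lemma 4 needs it to be bounded away from zero. For clauses of length three, Theorem 3 gives only a separation from $7/8$. It would be interesting to know whether an affine correction is optimal there as well.
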